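\documentclass[10pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title[A short convergence proof for the RBCD method]{A short convergence proof for randomized block coordinate descent on linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\sum_{i=1}^b A_i x_i=y$ be a solvable linear equation in Hilbert spaces. Jin and Liu showed that the randomized block coordinate descent (RBCD) method, applied to noisy data and stopped by an {\it a priori} rule, almost surely converges weakly to a solution along a subsequence of noise levels. We give a short proof of this theorem. The component of the error in the null space of the forward operator is a martingale with square summable increments, and the remaining component is controlled by the residual. The influence of the noise is bounded on each sample path by the Cauchy--Schwarz inequality. The proof involves no cluster points, and it removes both the separability assumption and the passage to a subsequence. One further step shows that the convergence is strong for every forward operator, also under the discrepancy principle.
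\end{abstract}

\maketitle

\section{\bf Introduction}

This paper concerns the iterative regularization of the linear equation
\begin{equation}\label{problem}
Ax:=\sum_{i=1}^b A_i x_i=y, \qquad x=(x_1,\dots,x_b)\in \X:=X_1\times\cdots\times X_b,
\end{equation}
where $X_1,\dots,X_b$ and $\Y$ are real Hilbert spaces and the operators $A_i:X_i\to\Y$ are linear and bounded. Such equations describe imaging problems whose unknown consists of many slices or frames; see \cite{JL2024} for examples. We suppose that (\ref{problem}) is solvable and that $y$ is known only through a measurement $y^\delta$ with $\|y^\delta-y\|\le\delta$. The range of $A$ need not be closed, so an iterative solver has to be stopped early (\cite{EHN1996}).

Block coordinate descent methods lower the cost of an iteration by changing one block $x_i$ at a time. They have a large literature in optimization (\cite{CP2015,LX2015,N2012,SV2022}). For ill-posed problems, Rabanser, Neumann and Haltmeier \cite{RNH2019} studied the cyclic choice of blocks when $A$ has a tensor product form. Jin and Liu \cite{JL2024} treated a general $A$ with the following randomized method.

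\begin{algorithm}[RBCD method]\label{alg}
Fix $x_0^\delta=x_0\in\X$ and a step size $\gamma>0$. For $k=0,1,\dots$, with $r_k^\delta:=Ax_k^\delta-y^\delta$:
\begin{enumerate}
\item[(i)] draw $i_k$ uniformly from $\{1,\dots,b\}$, independently of the earlier indices;
\item[(ii)] set $x_{k+1}^\delta=x_k^\delta+d_k^\delta$, where block $i_k$ of $d_k^\delta$ is $-\gamma A_{i_k}^*r_k^\delta$ and its other blocks are zero.
\end{enumerate}
\end{algorithm}

We write $x_k$, $r_k$, $d_k$ for the quantities obtained from the exact data $y$ with the same indices $i_k$. The main theorem of Jin and Liu \cite[Theorems 2.4 and 2.6]{JL2024} assumes that $\X$ is separable and $0<\gamma<2/\|A\|^2$. It states that $x_k$ almost surely converges weakly to a random solution $\bar x$ of (\ref{problem}), and that a subsequence of $x_{k_n}^{\delta_n}$ does the same whenever $k_n\to\infty$ and $k_n\delta_n^2\to0$. The part about exact data also follows from the more general results of Combettes and Pesquet \cite{CP2015} and of Salzo and Villa \cite[Theorem 4.9]{SV2022}.

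These proofs, the only ones we know, share the stochastic quasi-Fej\'er argument of \cite[Proposition 2.3]{CP2015}. For each solution $z$, the distance $\|x_k-z\|$ is shown to converge outside a null set that depends on $z$. Approximation from a countable dense set of solutions then makes the null set independent of $z$. Finally weak cluster points are extracted, shown to be solutions, and shown to coincide by Opial's argument. For noisy data, \cite{JL2024} adds a stability estimate in expectation, which is the reason for the subsequence.

Our proof constructs the limit directly. The conditional mean of a step lies in $\Ran(A^*)$, so the projection of the error onto $\Ker(A)$ is a martingale, and it converges because the steps are square summable. The rest of the error tends weakly to zero because it is bounded and its image under $A$ tends to zero. These two observations replace the dense set, the weak compactness and Opial's argument. The square summability of the steps also gives stability on every sample path, so noisy data require no further probability. We use no result of \cite{JL2024}; the probabilistic tools are Doob's convergence theorem and maximal inequality for real random variables.

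Several ingredients are familiar. Lemma \ref{lem:descent} is the usual descent inequality of coordinate methods, and adding a multiple of the objective to a squared distance is a device from \cite{N2012,LX2015}. The step size condition (\ref{step}), which is weaker than $\gamma<2/\|A\|^2$, appears in \cite{SV2022}. To pass from weak to strong convergence we use a bias--variance decomposition around the Landweber iteration, as B.~Jin and Lu \cite{JLu2019} did for stochastic gradient descent. In \cite{JL2024} strong convergence of Algorithm \ref{alg} is obtained for operators of tensor product form, and we have not found it in the literature for general $A$.

The proof of the theorem of Jin and Liu occupies Subsections \ref{sub:stab} and \ref{sub:weak}. Subsections \ref{sub:strong} and \ref{sub:dp} are not needed for it; they add strong convergence and the discrepancy principle. Section \ref{sec:concl} comments on the scope of the argument.

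\section{\bf Convergence analysis}

Throughout this section we assume that
\begin{equation}\label{step}
\gamma L<2, \quad\mbox{where } L:=\max_{1\le i\le b}\|A_i\|^2,
\end{equation}
and we put $c:=\gamma/(2-\gamma L)$. Since $L\le\|A\|^2$, every $0<\gamma<2/\|A\|^2$ is allowed.

Let $\F_k$ be the $\sigma$-algebra generated by $i_0,\dots,i_{k-1}$, with $\F_0$ trivial. Each iterate takes finitely many values, so measurability causes no difficulty even if $\X$ is not separable. Because $A^*w=(A_1^*w,\dots,A_b^*w)$, averaging over $i_k$ gives
\begin{equation}\label{mean}
\EE[d_k|\F_k]=-\frac{\gamma}{b}A^*r_k .
\end{equation}

\subsection{\bf Stability estimate}\label{sub:stab}

We begin by comparing the length of a step with the decrease of the residual.

\begin{lemma}\label{lem:descent}
For any initial guess and any data $y\in\Y$, not necessarily in $\Ran(A)$, every sample path satisfies
\begin{equation}\label{descent}
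\|d_k\|^2+c\|r_{k+1}\|^2\le c\|r_k\|^2, \qquad k\ge0.
\end{equation}
In particular, $\|r_k\|\le\|r_0\|$ and $\sum_{k=0}^\infty\|d_k\|^2\le c\|r_0\|^2$.
\end{lemma}

\begin{proof}
Let $h:=-\gamma A_{i_k}^*r_k$. Then $\|d_k\|=\|h\|$ and $r_{k+1}=r_k+A_{i_k}h$, so
\[
\|r_{k+1}\|^2=\|r_k\|^2-\frac2\gamma\|h\|^2+\|A_{i_k}h\|^2\le\|r_k\|^2-\frac1c\|d_k\|^2 . \qedhere
\]
\end{proof}

By linearity, the same lemma controls the propagation of the noise.

\begin{lemma}\label{lem:stab}
On every sample path and for all $k\ge0$,
\[
\|r_k^\delta-r_k\|\le\delta \quad\mbox{and}\quad \|x_k^\delta-x_k\|^2\le ck\delta^2 .
\]
\end{lemma}

\begin{proof}
The differences $x_k^\delta-x_k$ are the iterates of Algorithm \ref{alg} for the initial guess $0$ and the data $y^\delta-y$. Their steps are $d_k^\delta-d_k$ and their residuals are $r_k^\delta-r_k$, with $\|r_0^\delta-r_0\|\le\delta$. Lemma \ref{lem:descent} gives the first bound and, with the Cauchy--Schwarz inequality,
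\[
\|x_k^\delta-x_k\|^2\le k\sum_{j=0}^{k-1}\|d_j^\delta-d_j\|^2\le ck\delta^2. \qedhere
\]
\end{proof}

For $\gamma\le 2/\|A\|^2$ the first bound is also in \cite[Lemma 2.1]{JL2024}. The second is proved there in expectation only, with the constant $2\gamma/b$, which is smaller when $b$ is large.

\subsection{\bf Weak convergence}\label{sub:weak}

We recall two classical facts about martingales.

\begin{proposition}\label{prop:doob}
{\rm (i)} A nonnegative real supermartingale converges almost surely to a finite limit.

{\rm (ii)} A martingale $\{M_k\}$ in a Hilbert space with $M_0=0$ and $\sum_k\EE[\|M_{k+1}-M_k\|^2]<\infty$ converges in norm, almost surely and in mean square.
\end{proposition}

\begin{proof}
Part (i) is Doob's convergence theorem \cite[Chapter 11]{W1991}. Part (ii) is proved as for real martingales. Doob's inequality $\EE[\sup_k Z_k^2]\le4\sup_k\EE[Z_k^2]$ for nonnegative submartingales \cite[Chapter 14]{W1991} applies to $Z_k=\|M_k-M_m\|$, $k\ge m$. Since martingale increments are orthogonal, it gives
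\[
\EE\Big[\sup_{k\ge m}\|M_k-M_m\|^2\Big]\le4\sum_{k\ge m}\EE[\|M_{k+1}-M_k\|^2]\to0 \quad\mbox{as } m\to\infty .
\]
So $\sup_{k,l\ge m}\|M_k-M_l\|$ tends to zero in mean square and, being monotone in $m$, almost surely.
\end{proof}

Let $x^\dag$ be the solution of (\ref{problem}) nearest to $x_0$, let $P$ be the orthogonal projection onto $\Ker(A)$, and let $Q:=I-P$. We split the error $x_k-x^\dag$ into
\[
p_k:=P(x_k-x^\dag) \quad\mbox{and}\quad q_k:=Q(x_k-x^\dag).
\]
Then $p_0=0$ and $Aq_k=r_k$.

\begin{theorem}\label{thm:exact}
Under (\ref{step}), the series $\sum_k Pd_k$ converges almost surely and in mean square, and $x_k$ almost surely converges weakly to the random solution
\begin{equation}\label{limit}
\bar x:=x^\dag+\sum_{k=0}^\infty Pd_k
\end{equation}
of (\ref{problem}).
\end{theorem}

\begin{proof}
Since $PA^*=0$, (\ref{mean}) shows that $p_k=\sum_{j<k}Pd_j$ is a martingale. By Lemma \ref{lem:descent}, $\sum_j\|Pd_j\|^2\le c\|r_0\|^2$. Hence $p_k$ converges by Proposition \ref{prop:doob}(ii). Its limit lies in $\Ker(A)$, so $A\bar x=y$.

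It remains to show that $q_k\rightharpoonup0$ almost surely. Put $U_k:=\|q_k\|^2+c\|r_k\|^2$. As $q_{k+1}=Q(q_k+d_k)$, inequality (\ref{descent}) gives
\[
U_{k+1}\le\|q_k+d_k\|^2+c\|r_{k+1}\|^2\le U_k+2\langle q_k,d_k\rangle .
\]
By (\ref{mean}) and $Aq_k=r_k$,
\[
\EE[U_{k+1}|\F_k]\le U_k-\frac{2\gamma}{b}\|r_k\|^2 .
\]
Thus $\{U_k\}$ is a nonnegative supermartingale and $\EE[\sum_k\|r_k\|^2]\le bU_0/(2\gamma)$. Therefore, almost surely,
\begin{equation}\label{event}
\{U_k\}\mbox{ converges} \quad\mbox{and}\quad \sum_{k=0}^\infty\|r_k\|^2<\infty .
\end{equation}
On this event $\{q_k\}$ is a bounded sequence in $\Ker(A)^\perp$, and $\langle q_k,A^*w\rangle=\langle r_k,w\rangle\to0$ for all $w\in\Y$. Since $\Ran(A^*)$ is dense in $\Ker(A)^\perp$, it follows that $q_k\rightharpoonup0$.
\end{proof}

\begin{theorem}\label{thm:noisy}
Assume (\ref{step}). Let $\|y^{\delta_n}-y\|\le\delta_n$, and let $k_n$ be integers with $k_n\to\infty$ and $k_n\delta_n^2\to0$. Then $x_{k_n}^{\delta_n}\rightharpoonup\bar x$ almost surely.
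\end{theorem}

\begin{proof}
By Lemma \ref{lem:stab}, $\|x_{k_n}^{\delta_n}-x_{k_n}\|^2\le ck_n\delta_n^2\to0$ on every sample path. By Theorem \ref{thm:exact}, $x_{k_n}\rightharpoonup\bar x$ almost surely.
\end{proof}

This proves the theorem of Jin and Liu, for the whole sequence and without separability.

\subsection{\bf Strong convergence}\label{sub:strong}

The component $p_k$ already converges in norm. To see that $q_k$ does too, we view it as the error of a Landweber iteration with orthogonal, square summable perturbations.

\begin{theorem}\label{thm:strong}
Under (\ref{step}), $\|x_k-\bar x\|\to0$ almost surely and in mean square. In the setting of Theorem \ref{thm:noisy}, $\|x_{k_n}^{\delta_n}-\bar x\|\to0$ in both senses as well.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:exact} and Lemma \ref{lem:stab}, it suffices to show that $\|q_k\|\to0$ in both senses. Let $T:=I-\frac\gamma bA^*A$. From $\|A^*w\|^2=\sum_i\|A_i^*w\|^2\le bL\|w\|^2$ and (\ref{step}), the spectrum of the self-adjoint operator $T$ lies in $(-1,1]$. Hence $\|T\|\le1$ and, by the spectral theorem, $T^nv\to0$ for every $v$ orthogonal to $\Ker(I-T)=\Ker(A)$.

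By (\ref{mean}),
\[
q_{k+1}=Tq_k+\xi_k, \qquad \xi_k:=Qd_k-\EE[Qd_k|\F_k]\in\Ker(A)^\perp .
\]
We iterate this identity and take the expected squared norm. The $\xi_j$ are martingale differences, so the cross terms vanish:
\[
\EE[\|q_k\|^2]=\|T^kq_0\|^2+\sum_{j=0}^{k-1}\EE\big[\|T^{k-1-j}\xi_j\|^2\big].
\]
Every term on the right tends to zero as $k\to\infty$. The $j$-th term of the sum is at most $\EE[\|\xi_j\|^2]\le\EE[\|d_j\|^2]$, which is summable by Lemma \ref{lem:descent}. Dominated convergence gives $\EE[\|q_k\|^2]\to0$.

Finally, $\|q_k\|^2\le U_k\le(1+c\|A\|^2)\|q_k\|^2$. By Fatou's lemma the limit of $U_k$ in (\ref{event}) has expectation zero, so $\|q_k\|\to0$ almost surely.
\end{proof}

\begin{remark}
Formula (\ref{limit}) describes the limit. Its terms $Pd_k$ have mean zero, so $\EE[\bar x]=x^\dag$. Suppose in addition that $Az=0$ implies $A_iz_i=0$ for each $i$. Then $\langle d_k,z\rangle=-\gamma\langle r_k,A_{i_k}z_{i_k}\rangle=0$ for all $z\in\Ker(A)$, so $Pd_k=0$ and $\bar x=x^\dag$.

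This covers the tensor product operators $A_iu=(v_{li}Ku)_{l=1}^d$ of \cite{RNH2019}, where $K$ is a bounded operator and the matrix $(v_{li})$ has full column rank, because $Az=0$ then forces $Kz_i=0$ for all $i$. Here $L=\|K\|^2\max_i\sum_l v_{li}^2$, so Theorem \ref{thm:strong} contains \cite[Theorems 2.9 and 2.11]{JL2024} with the same range of step sizes.
\end{remark}

\begin{remark}
In general $\bar x\ne x^\dag$, as is known for the randomized Gauss--Seidel method on underdetermined systems (\cite{MNR2015}). For example, take the equation $s+t=1$ on $\mathbb R\times\mathbb R$ with initial guess $(0,0)$ and $\gamma=1/2$. Step $k$ adds $2^{-k-1}$ to a randomly chosen coordinate. Hence $\bar x=(\theta,1-\theta)$ with $\theta$ uniform on $[0,1]$, while $x^\dag=(1/2,1/2)$. All iterates stay in $[0,1]^2$, so uniform boundedness of the iterates does not imply $\bar x=x^\dag$. The argument for that implication in \cite[Remark 2.5]{JL2024} treats $\bar x$ as $\F_k$-measurable; the weak convergence theorem of \cite{JL2024} does not depend on it.
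\end{remark}

\subsection{\bf The discrepancy principle}\label{sub:dp}

Lemma \ref{lem:stab} holds on every sample path, so it may be used at a random index. Fix $\tau>1$ and data $\{y^\delta\}_{\delta>0}$ with $\|y^\delta-y\|\le\delta$, and let
\[
k_\delta:=\inf\{k\ge0:\|r_k^\delta\|\le\tau\delta\}.
\]
The almost sure finiteness of $k_\delta$ was shown in \cite[Proposition 2.7]{JL2024} for $\gamma<2/\|A\|^2$. The next proof, modeled on the classical analysis of the Landweber iteration (\cite[Chapter 6]{EHN1996}), gives convergence as well.

\begin{theorem}
Under (\ref{step}), almost surely $k_\delta$ is finite for all $\delta>0$ and $\|x_{k_\delta}^\delta-\bar x\|\to0$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Fix a sample path on which (\ref{event}) holds and $x_k\to\bar x$. For $k<k_\delta$, Lemma \ref{lem:stab} gives $\|r_k\|>(\tau-1)\delta$. Hence
\[
(\tau-1)^2\delta^2k_\delta\le\sum_{k=0}^\infty\min\big\{\|r_k\|^2,(\tau-1)^2\delta^2\big\}.
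\]
The right side is finite, and it tends to zero with $\delta$ by dominated convergence. So $k_\delta<\infty$ and, by Lemma \ref{lem:stab}, $\|x_{k_\delta}^\delta-x_{k_\delta}\|\to0$.

To see that $x_{k_\delta}\to\bar x$, fix $m$ and take $\delta$ so small that $(\tau+1)\delta$ is less than each nonzero number among $\|r_0\|,\dots,\|r_m\|$. Since $\|r_{k_\delta}\|\le(\tau+1)\delta$, either $k_\delta>m$ or $r_{k_\delta}=0$. In the second case the exact iteration is stationary from $k_\delta$ on, so $x_{k_\delta}=\bar x$. In both cases $\|x_{k_\delta}-\bar x\|\le\sup_{k>m}\|x_k-\bar x\|$, and this bound tends to zero as $m\to\infty$.
\end{proof}

\section{\bf Conclusions}\label{sec:concl}

The regularization property of the RBCD method follows from the descent inequality (\ref{descent}) and the formula (\ref{mean}) for the mean step, once the error is split along $\Ker(A)$ and its orthogonal complement. The same two facts identify the limit and give strong convergence under {\it a priori} and {\it a posteriori} stopping. The argument depends on the linearity of the iteration. It does not replace the quasi-Fej\'er theory for general convex problems, and we have not treated the variant with a convex penalty in \cite[Section 3]{JL2024}.

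\end{document}
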